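# General Policies with a Bounded Number of Variables for Planning Domains with Flags

Claude

*Autonomous unpublished manuscript*

## Abstract

General policies learned with graph neural networks see a state only through the counting logic $C_k$, and no value of $k$ is enough for all planning domains. We show that the requirement depends only on the arity of the predicates once the policy can set and clear a fixed number of unary flags on the objects. For every STRIPS domain of arity at most $r\geq 2$, the extension with $O(r)$ flags and one Boolean guard has a $C_{10r}$-invariant value function whose greedy policy solves all solvable instances, however ties are broken. The policy uses the optimal number $V^*$ of domain actions and, on $n$ objects, $O_r(n^3+nV^*)$ auxiliary actions. The proof has two parts. First, every finite relational structure of arity $r$ has an expansion by $O(r)$ unary predicates that $C_{10r}$ identifies. Second, such an expansion can be reached, one flag at a time, by descending a $C_{10r}$-invariant function. We also show that $\Omega(\log r)$ flags are necessary, whatever the number of variables. The results concern distinguishing power and do not bound the size of the networks.

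## Introduction

A general policy solves the instances of a planning domain by looking only at the current state and the goal. Such policies have been learned from description logic features (Francès, Bonet, and Geffner 2021) and with relational graph neural networks (Ståhlberg, Bonet, and Geffner 2022). Both methods are bounded by $C_2$, the two-variable logic with counting, which is too weak for several benchmarks.

Ståhlberg, Bonet, and Geffner (2025) move part of the way to $C_3$ by transforming the input of the network. They ask how much expressive power planning domains really need, and suggest that new unary predicates might take the place of embeddings for tuples. Adding variables cannot be a complete answer. The construction of Cai, Fürer, and Immerman (1992) yields a single domain that defeats every $C_k$, and predicates derived within $C_k$ do not change this.

The situation is different if the policy can write the unary predicates itself. With a binary scratch predicate, it could order the objects and so tell all states apart. Unique identifiers have the same effect. Both amount to about $\log n$ bits per object. A fixed number of flags cannot in general make the objects distinct, and it holds $O(n)$ bits, while the state may hold $n^r$. The flags must also be placed by a policy that has no memory and cannot yet see which state it is in.

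In this paper, we prove that a fixed number of flags is nevertheless enough. For all domains of arity $r$, $O(r)$ flags and $10r$ variables yield a general value function whose plans are optimal in the number of domain actions. Both numbers are independent of the domain and of the instance. The bound on the variables has the right order, as $r$ variables are needed just to mention an atom, and the number of flags must also grow with $r$.

Predicates of arity three or more are the main obstacle. They can carry an intricate structure even when all pairs of objects look alike, so that counting flagged neighbors reveals nothing. We show that any structure either has a family of blocks that a few labels tell apart, or falls into independent pieces once a small number of classes of atoms are named. Labels are stored in sums of flags and names in polynomials of flags, which lets the same flags serve at every level of a recursion.

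After reviewing related work and background, we state the results and prove that good flags exist. We then give examples, show how the flags are written, and build the value function. The lower bound and the conclusions come last.

## Related Work

**Expressive requirements of general policies.** Horčík and Šír (2024) and Drexler et al. (2024) search benchmark instances for states that Weisfeiler-Leman (WL) algorithms confuse. Their findings suggest that $C_3$ is enough for those benchmarks. Pairs of states of one domain that defeat each WL dimension appear in *Plan Length Is Not Difficulty* (2026). Bonet, Drexler, and Geffner (2024) give policies a fixed number of registers that hold objects. A flag holds a set of objects instead.

**Node features.** Unique identifiers and random features that act as identifiers make GNNs universal (Loukas 2020; Abboud et al. 2021). A fixed number of random colors and trials does not (Nerem et al. 2026). Here the number of colors is fixed, but they are chosen by the policy.

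**Symmetry breaking.** Colorings that destroy or simplify an automorphism group have been studied extensively (Cameron, Neumann, and Saxl 1984; Babai 2021). Destroying automorphisms is not enough for our purpose, as $C_k$ can confuse rigid structures. Blumensath and Courcelle (2014) ask when unary parameters define a linear order in monadic second-order logic, which is impossible in general. Our recursion alternates between refining and splitting, as do those of Goldberg (1983) and Kiefer and Neuen (2024) for graphs. It uses a theorem of Babai (1981), the inequality of Erdős (1945), and the method of conditional expectations (Erdős and Selfridge 1973).

## Background

### Planning and Generalized Planning

A STRIPS domain $D$ consists of predicates and action schemas. Its *arity* is the largest arity of a predicate. A state $S$ is a finite relational structure over the objects. It includes the static atoms, and an atom $p_g(\bar o)$ for each goal atom $p(\bar o)$. Constants and nullary atoms are represented by unary predicates. The length $V^*(S)$ of a shortest plan depends only on the isomorphism type of $S$.

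The *greedy policy* of a value function $V$ moves to any successor of least value. It *solves* an instance if all its trajectories from the initial state reach the goal.

### Counting Logics

$C_k$ is first-order logic with $k$ variables and counting quantifiers. Two structures are *equivalent* if they satisfy the same $C_k$ sentences, and a function is *$C_k$-invariant* if it agrees on equivalent structures. This is the distinguishing power of $(k-1)$-FWL and of GNNs over $k$-tuples (Cai, Fürer, and Immerman 1992; Morris et al. 2019; Grohe 2021).

A relation is *definable* in a structure if a $C_k$ formula without parameters defines it. A function is definable if its level sets are. The formula may depend on the structure. We use the following standard facts for $k\geq3$ (Otto 1997).

- Each equivalence class of finite structures, and each $C_k$-type of a tuple, is defined by a single formula.
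- Definable tuples can be counted, and definable functions summed, without further variables.
- $C_k$ is closed under substituting definitions for predicates, and under relativizing a sentence to the class of $x$ in a definable equivalence relation.

The *atomic type* of a tuple lists the atoms and equalities that hold among its entries. A structure is *identified* if all structures equivalent to it are isomorphic to it. It is *robustly identified* if all its expansions by unary predicates are identified.

**Lemma 1 (Gluing).** *Let $\mathcal B'$ expand $\mathcal B$ by definable relations, and let $E$ be a definable equivalence relation. Suppose that $\mathcal B'$ induces a robustly identified structure on each class of $E$. Suppose also that the truth of an atom of $\mathcal B$ is determined by its predicate, by which arguments share a class, and by the atomic types in $\mathcal B'$ of the subtuples in each class. Then $\mathcal B$ is robustly identified.*

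*Proof.* Let $\mathcal C$ be equivalent to a unary expansion of $\mathcal B$, and apply the same definitions in $\mathcal C$. The rule that determines the atoms is a $C_k$ sentence, so it holds in $\mathcal C$. Relativizing the sentences that identify the classes shows that both structures have equally many classes of each isomorphism type. The union of isomorphisms between matched classes is an isomorphism, by the rule. ∎

When $E$ has a single class, the lemma says that definable relations can be dropped from a robustly identified structure.

## Domains with Flags

**Definition 2 (Flagged Domain).** The domain $D[b]$ extends $D$ with $b$ unary predicates, called *flags*, and a nullary predicate $\mathit{Ready}$. For each flag, there are actions that set it and clear it on one object, and these delete $\mathit{Ready}$. One further action adds $\mathit{Ready}$. These *auxiliary* actions have no preconditions. Each action of $D$ additionally requires and deletes $\mathit{Ready}$. The new atoms are initially false, and goals are unchanged.

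Flags have no effect on the atoms of $D$. The guard is there because a value function cannot see which action produced a state.

**Theorem 3 (General Policies).** *For every $r\geq2$ there is $b=O(r)$ such that, for every STRIPS domain $D$ of arity at most $r$, there is a $C_{10r}$-invariant value function for $D[b]$ whose greedy policy solves every solvable instance. From an initial state $S$ with $n$ objects, every greedy trajectory has exactly $V^*(S)$ actions of $D$ and $O_r(n^3+nV^*(S))$ auxiliary actions, where $V^*$ refers to $D$.*

The first step is to show that suitable flags exist.

**Theorem 4 (Marking).** *Every finite structure of arity at most $r$, where $r\geq 2$, has an expansion by $O(r)$ unary predicates that is robustly identified by $C_{10r}$.*

From now on, $k=10r$ and $c=100r$. No definition below has more than $k$ objects in scope, as the variables inside earlier definitions are reused. We have not tried to optimize the constants.

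## Marking a Structure

### Flowers

Let $\mathcal P$ be a structure of arity at most $r$. Its *cells* are the classes of objects with the same $C_k$-type. On each cell with at least two objects, fix a coarsest definable equivalence relation with at least two classes. The classes are called *blocks*, and those of one cell have equal size.

Two such cells are *linked* if there is a definable bijection between their blocks. In each class of linked cells, fix such bijections from one cell to the others. A union of corresponding blocks is a *petal*, and the set of petals obtained from one class of cells is a *flower*. A cell with one object is a *trivial* flower with one petal. The petals partition the objects. A relation on petals is definable if the corresponding relation on objects is. By construction:

- **(F1)** The only definable equivalence relations on a flower are equality and the total relation.
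- **(F2)** There is no definable bijection between two different nontrivial flowers.

A nontrivial flower with $m$ petals of size $p$ is *small* if $m\leq(2p)^c$, and *large* otherwise.

The structure is *regular* if, for all $j\leq2r$ and all flowers $F_1,\dots,F_j$, with repetitions allowed, each definable relation contains all or none of the tuples of distinct petals in $F_1\times\dots\times F_j$.

### Storing Labels in Sums

Most of the flags encode a map $\mu$ from the objects to $\{-18,\dots,18\}^{4c}$. A *budget* on a partition gives each class $X$ a vector in $\mathbb Z^{4c}$ whose entries have absolute value at most $\lfloor18\sqrt{|X|}\rfloor$. The map $\mu$ *meets* the budget if its sum over each class is that vector.

A budget can be distributed over any finer partition, because $\lfloor18\sqrt s\rfloor$ is subadditive. Indeed, $18(\sqrt s+\sqrt{s'}-\sqrt{s+s'})\geq18(2-\sqrt2)>2$ for $s,s'\geq1$. The slack leaves room for labels.

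**Lemma 5 (Labels).** *Let the petals of a nontrivial flower, each of size $p$, be given labels from a set of size $(2p)^c$. Any budget on the cells can be distributed over the blocks of the flower so that petals with different labels differ in the budget of some pair of blocks from the same cell.*

*Proof.* Give each block of size $a$ a string of $4c$ digits from $\{0,\dots,\lceil\sqrt a\rceil\}$. The number of possibilities for a petal with blocks of sizes $a_1,a_2,\dots$ is at least
$$\prod_i(1+\sqrt{a_i})^{4c}\geq(1+\sqrt p)^{4c}\geq(2p)^c,$$
so the digits can encode the labels.

Fix a coordinate and a cell with $m\geq2$ blocks of size $a$, whose digits are $\xi_1,\dots,\xi_m$. Choose an integer $t$ and bits $\epsilon_i$ so that the numbers $\delta_i=2\xi_i+t+\epsilon_i$ add up to the budget. Different digits give different numbers. The mean of the $\delta_i$ has absolute value at most $18\sqrt{a/2}$, and each $\delta_i$ is within $2\lceil\sqrt a\rceil+1\leq5\sqrt a$ of it. Hence $|\delta_i|\leq18\sqrt a$. ∎

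The labels are then definable from every $\mu$ that meets the new budget. In particular, all petals of a small flower can be made definable.

### Irregular Structures

A large flower has too many petals to label them all differently. If the structure is irregular, however, a few bits per petal can be combined to tell the petals apart.

A *test* on a set $F$ is a nonempty list of nonzero vectors in $\mathbb Z^F$. It is *$M$-dense* if each vector has at least $M^{1/4}$ nonzero entries. It is *$M$-sparse* if two independent random members of the list have intersecting supports with probability at most $M^{-1/4}$. A vector $U\in\{0,1\}^F$ *passes* the test if $\langle v,U\rangle\neq0$ for at least a quarter of the members $v$.

**Lemma 6 (Tests).** *Let $M>2^{160}$. Given at most $M^3$ tests on $F$, each $M$-dense or $M$-sparse, there are $U_1,\dots,U_{30}\in\{0,1\}^F$ such that each test is passed by one of them.*

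*Proof.* For a test, let $Z(U)$ be the fraction of its members that are orthogonal to $U$. For uniform $U$, we have $\mathbb EZ\leq1/2$.

A vector with $s$ nonzero entries is orthogonal to $U$ with probability at most $s^{-1/2}$ (Erdős 1945). A dense test thus has $\operatorname{Var}Z\leq\mathbb EZ\leq M^{-1/8}$. A sparse test has $\operatorname{Var}Z\leq M^{-1/4}$, since disjoint supports give independent events. Let
$$\Phi=\sum_{\text{tests}}\ \prod_{s=1}^{30}16\,\bigl(Z(U_s)-\mathbb EZ\bigr)^2. \tag{1}$$
For independent uniform vectors, $\mathbb E\Phi\leq2^{120}M^{-3/4}<1$. A test that no $U_s$ passes contributes more than $1$ to $\Phi$. ∎

**Lemma 7 (Irregular Case).** *Suppose that $\mathcal P$ has no small flower and is not regular. Then there are nontrivial flowers $F_1,\dots,F_j$, and labels of at most $60r$ bits on their petals, from which each of these petals is definable.*

*Proof.* Take a relation $T\subseteq F_1\times\dots\times F_j$ that violates regularity, with $j$ minimal. If $j=2$, take $F_1=F_2$ if possible. All petals of a flower meet the same cells, so $j\geq2$. No $F_i$ is trivial, as such a coordinate could be dropped. By minimality, a definable function is constant on the tuples of fewer than $j$ distinct petals from given flowers.

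Order the sizes as $m_1\leq\dots\leq m_j=m$; all exceed $2^{100r}$. After complementing if needed, $T$ consists of at most half of the tuples of distinct petals. Each tuple of distinct petals in $F_1\times\dots\times F_{j-1}$ has the same number $\lambda$ of extensions in $T$, with $0<\lambda<m$.

We build integer functions $g_i$ on $F_1\times\dots\times F_i$ for $i=j,\dots,1$. Unless stated otherwise, $g_j$ is the indicator of $T$. Given $g_i$, we choose $U_1,\dots,U_{30}$ on $F_i$ and let $g_{i-1}(\bar z)$ be an injective integer code of
$$\Bigl(\sum_{y\in F_i}g_i(\bar z,y)\,U_s(y)\Bigr)_{s\leq30}.$$
The chosen vectors are the labels.

Call $g_i$ *$\gamma$-separating* if, for each $a\leq i$ and distinct $x,x'\in F_a$, changing argument $a$ from $x$ to $x'$ changes the value for at least a fraction $\gamma$ of the choices of the other arguments.

For $a<i$, let $\bar y$ stand for the arguments other than $a$ and $i$. The *difference* at $\bar y$ is the vector $y\mapsto g_i(x,\bar y,y)-g_i(x',\bar y,y)$. If it is not orthogonal to some $U_s$, then $g_{i-1}(x,\bar y)\neq g_{i-1}(x',\bar y)$. We apply Lemma 6 with one test of differences for each triple $(a,x,x')$. Three cases show that $g_{j-1}$ can be made $1/16$-separating.

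*Case $j=2$, $F_1=F_2$.* The minimal definable binary relations on $F_1$ form a coherent configuration: the diagonal is one of them, they are closed under converse, and their triangle counts are constant. There are at least two off-diagonal relations, and each is connected by (F1). Babai (1981) proved that, in such a configuration, any two points are related differently to at least $(\sqrt m-1)/2$ points. Let $g_2(x,y)$ be the index of the relation containing $(x,y)$. Each difference is then an $m$-dense test by itself.

*Case $j=2$, $F_1\neq F_2$.* Let $\kappa\leq m_1/2$ be the degree in $T$ of the petals of $F_2$. If $\kappa=1$, then $T$ maps $F_2$ onto $F_1$. This map is bijective by (F1), contradicting (F2). Thus $2\leq\kappa\leq\lambda$.

By the choice of $T$, all pairs in $F_1$ have equally many common neighbors, namely $\lambda(\kappa-1)/(m_1-1)$. This is a positive integer, so $\lambda^2\geq m_1$. It is also at most $\lambda/2$. Each difference therefore has at least $\lambda\geq\sqrt{m_1}$ nonzero entries, and is an $m_1$-dense test.

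*Case $j\geq3$.* Fix $a<j$, and write $T(x,\bar y)$ for the set of extensions of $(x,\bar y)$. Each tuple $(\bar y,y)$ of distinct petals is completed to a member of $T$ by at most half of the remaining petals of $F_a$. Hence the average of $|T(x,\bar y)\setminus T(x',\bar y)|$ over the tuples $(x,x',\bar y)$ of distinct petals is at least $\lambda/2$. Since $j>2$, the average over $\bar y$ is the same for each pair $(x,x')$. The quantity is at most $\lambda$, so it is at least $\lambda/4$ for a third of these $\bar y$.

Let the test consist of the differences at such $\bar y$. If $Y$ is the number of all choices of $\bar y$, distinct or not, the test has at least $Y/4$ members. If $\lambda\geq4m^{1/4}$, it is $m$-dense.

Otherwise, observe that every $y\neq x$ in $F_j$ lies in $T(x,\bar y)$ for the same number of $\bar y$, which is at most $\lambda Y/(m-1)$. The same holds for $x'$. Each support has at most $2\lambda$ elements, so it meets at most $4\lambda^2Y/(m-1)$ supports. This is a fraction at most $16\lambda^2/(m-1)\leq m^{-1/4}$ of the test, which is thus $m$-sparse.

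*The remaining functions.* Let $g_i$ be $\gamma$-separating, with $2\leq i<j$ and $\gamma\geq8^{-2r}$. For a fraction at least $\gamma/2$ of the $\bar y$, the difference has at least $\gamma m_i/2\geq m_i^{1/4}$ nonzero entries. These differences form an $m_i$-dense test. There are at most $jm_i^2$ tests, so $g_{i-1}$ can be made $\gamma/8$-separating. The bound $\gamma\geq8^{-2r}$ holds throughout.

All the $g_i$ are definable from the labels. By induction on $i<j$, each petal of $F_i$ is definable, since $g_i$ separates any two of them using arguments from $F_1,\dots,F_{i-1}$. If $F_j$ is not among these flowers, consider the relation on $F_j$ of extending the same tuples in $T$. It is not total, as $0<\lambda<m$, so it is equality by (F1). The petals of $F_j$ are then definable too. ∎

### Regular Structures

Suppose now that $\mathcal P$ is regular, has no small flower, and has a large one. Let $F$ be a flower with the most petals, say $m$ petals of size $p$. Every petal of every flower then has at most $m^{1/c}$ objects.

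A *context* $u$ is an atom in which $h\geq1$ argument positions are left open and the others hold objects. Filling the open positions with a tuple $t$ gives the atom $u[t]$. The context *avoids* a petal $A$ if none of its objects is in $A$. Its *trace* on $A$ is $\{t\in A^h: u[t]\text{ is true}\}$.

**Lemma 8 (Traces).** *Let two contexts with equally many open positions avoid $A,A'\in F$. If they have equal traces on $A$, they have equal traces on $A'$.*

*Proof.* Let $\mathcal Q$ be the set of petals, of any flower, that contain an object of either context. Then $|\mathcal Q|\leq2r-2$. Let $I$ be the set of pairs of contexts obtained by replacing each occurrence of an object with any object of the same petal. Then $|I|\leq m^{2r/c}\leq\sqrt m$.

For $A\in F\setminus\mathcal Q$, let $e_A\in\{0,1\}^I$ record which pairs have equal traces on $A$. The distance between $e_A$ and $e_{A'}$ is a definable function of $A$, $A'$, and the petals in $\mathcal Q$. By regularity, it is the same for all $A\neq A'$. At most $|I|+1$ points of $\mathbb R^I$ can be at the same positive distance from each other, while $m-2r>|I|+1$. So the distance is zero. ∎

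Call two contexts with equally many open positions *similar* if they have equal traces on the petals of $F$ that both avoid. By Lemma 8, this is an equivalence relation. Each context avoids one of any $r$ fixed petals, so there are at most $r^22^{p^r}$ similarity classes.

For $A\in F$ and $t\in A^h$ with $h\leq r$, the *profile* of $t$ is the set of classes that contain a context $u$ avoiding $A$ with $u[t]$ true. Thus, for every context $u$ that avoids $A$ and has $h$ open positions,
$$u[t]\text{ is true}\iff\text{the class of }u\text{ is in the profile of }t. \tag{2}$$
Equality of profiles is definable. By regularity, either no two petals of $F$ realize the same set of profiles, or they all do.

In the second case the structure falls apart. Let $W$ be the set of objects outside the petals of $F$.

**Lemma 9 (Splitting).** *Suppose that all petals of $F$ realize the same profiles. Then the truth of an atom is determined by its predicate, its arguments in $W$ and their positions, which positions share a petal of $F$, and the profiles of the subtuples in those petals.*

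*Proof.* By (2), the subtuple in one petal can be replaced by a tuple with the same profile in any petal that the other arguments avoid. Given two atoms with the same data, move the subtuples of the first, one at a time, to petals that neither atom meets. Then move them to the subtuples of the second. ∎

In both cases we need each individual profile to be definable. For this we use $r$ further flags $\nu=(\nu_1,\dots,\nu_r)$. Select $L=(2p)^{5r}$ petals of $F$, called *samples*. For a sample $A$ and a class $\iota$ with a member that avoids $A$, let
$$Q_{A,\iota}=\sum_t\ \nu_1(t_1)\cdots\nu_h(t_h),$$
where $t$ ranges over the trace of that member on $A$.

We say that $\nu$ *names the classes* if, for any two classes $\iota\neq\iota'$ with the same $h$, there is a sample $A$ where $Q_{A,\iota}$ and $Q_{A,\iota'}$ are defined and take different values. If so, and if each sample is definable, then each class and each profile is definable.

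**Lemma 10 (Naming).** *Let $N$ be a set of objects such that, for each sample $A$, each profile realized in $A$ is realized in $A\cap N$. Then any $\nu$ can be made to name the classes by changing it only on objects of $N$ that lie in samples.*

*Proof.* Treat the values that may change as Boolean variables. For a multilinear polynomial $Q$, let $w(Q)=2^{-\deg Q}$, with $w(Q)=0$ if $Q$ is zero or undefined. Let
$$\Psi=\sum_{\iota\neq\iota'}\ \prod_{\text{samples }A}\bigl(1-w(Q_{A,\iota}-Q_{A,\iota'})\bigr), \tag{3}$$
where the sum is over pairs of classes with the same $h$.

For each pair, both polynomials are defined on at least $L-2r$ samples. On each of these, some tuple lies in exactly one of the two traces. By (2) and the hypothesis, it can be taken inside $N$. Its monomial has coefficient $\pm1$ in the difference, which is therefore nonzero. Initially, then,
$$\Psi\leq(r^22^{p^r})^2(1-2^{-r})^{L-2r}<1.$$

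Fixing a variable at random does not decrease the expectation of $w(Q)$. Indeed, for $Q\neq0$, either both restrictions are nonzero and of no larger degree, or one is zero and the other is nonzero and of smaller degree. A variable occurs in at most one factor of each product. So the variables can be fixed one by one without increasing $\Psi$. At the end each factor is $0$ or $1$, and hence every product is $0$. ∎

### The Recursion

Theorem 4 follows from the next statement. The set $N$ consists of objects on which $\nu$ is still free to be used by an enclosing call.

**Proposition 11 (Marks with a Reserve).** *For every structure $\mathcal P$ of arity at most $r$ and every budget on its cells, there are $\mu$ meeting the budget, $\nu$, and a set $N$ of objects such that:*

1. *every atomic type of an $r$-tuple of $\mathcal P$ is realized inside $N$;*
2. *$(\mathcal P,\mu,\nu)$ is robustly identified, and remains so after any change of $\nu$ on $N$.*

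*Proof.* We use induction on the number of objects and, for equal numbers, downward induction on the number of cells. Before each recursive call, the budget is distributed over the cells of the new structure. Property 1 also covers shorter tuples, by repeating entries.

**All cells are singletons.** Every object is definable, so $\mathcal P$ is robustly identified. Let $\mu$ be the budget and $N$ the set of all objects.

**There is a small flower, or $\mathcal P$ is irregular.** Give the petals of a small flower distinct labels. If there is none, take the labels of Lemma 7. Store the labels by Lemma 5. Let $\mathcal P'$ expand $\mathcal P$ with a predicate for each petal of the flowers involved. It has more cells, and its cells refine the blocks of these flowers. Take $\mu,\nu,N$ from the call on $\mathcal P'$. The new predicates are definable from $\mathcal P$ and $\mu$, so Lemma 1 applies.

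**Otherwise.** Choose $F$ and its samples as above. By Lemma 5, store a distinct label for each sample and one common label for the other petals of $F$. There are two subcases.

- *No two petals realize the same profiles.* Make one call, on the expansion of $\mathcal P$ with a predicate for each profile and each petal of $F$. This structure has more cells.
- *All petals realize the same profiles.* Expand $\mathcal P$ with predicates for its cells and for the profiles. For each choice of a predicate, a pattern of positions, and profiles as in Lemma 9, also add the relation on $W$ consisting of the arguments that make the atom true. Make one call on each petal of $F$, and one on $W$ if it is nonempty, with the induced structures. These have fewer objects.

In both subcases the arity stays at most $r$. Combine the maps returned, and let $N'$ be the union of the sets returned. By property 1 of the calls, $N'$ satisfies the hypothesis of Lemma 10. Change $\nu$ so that it names the classes, and let $N$ be $N'$ without the samples.

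For property 2, note that further changes of $\nu$ on $N$ do not touch the samples. The profiles thus stay definable, and with them all added relations. In the first subcase this includes the petals, which differ in their profiles. All changes to the returned $\nu$ take place in $N'$, so the structures of the calls stay robustly identified. Lemma 1 applies, with Lemma 9 supplying the rule in the second subcase.

For property 1, take any $r$-tuple. By regularity, and since $m\geq L+r$, its atomic type is realized by a tuple that avoids the samples. For each call, replace the subtuple in its universe by one inside $N'$ with the same atomic type in the structure of that call. The result still avoids the samples. Its atomic type in $\mathcal P$ is unchanged, directly in the first subcase and by Lemma 9 in the second. ∎

The maps $\mu$ and $\nu$ take $24c+r=O(r)$ flags, which proves Theorem 4.

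## Example: Lines and Grids

Let the objects be the nonzero vectors of $\mathbb F_2^d$, for large $d$, and let $\mathit{Line}(x,y,z)$ hold when $x+y+z=0$. All pairs of distinct objects are related by automorphisms, so no definable binary relation is informative. There is one flower, whose petals are single objects, and it is irregular with $j=3$ and $\lambda=1$. This is the sparse case of Lemma 7. The function $g_2(x,y)$ encodes 30 bits stored at $x+y$. Summing over $y$ against another 30 bits gives each object a different value $g_1(x)$.

Now take a grid with $p\geq2$ rows and $m$ columns, described by $\mathit{SameRow}$ and $\mathit{SameColumn}$, with the columns as blocks. If $m$ is very large, no choice of flags tells the columns apart. But the structure is regular, and the contexts $\mathit{SameRow}(x,\cdot)$ fall into one class per row. Flags on the sample columns name the rows, and each column is then marked on its own.

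## Writing the Marks

Theorem 4 does not yet give a policy. A partly marked state may be equivalent to another state that needs different marks, and an invariant function must treat both alike. We capture this with a game.

The flags are arranged in two *banks*, plus $O(r)$ scratch flags. Each bank holds $\mu$, $\nu$, a flag for $N$, and a flag used as a pointer. A *position* is a structure of arity at most $r$ together with values for the flags. It is *marked* if the structure, expanded with $\mu$ and $\nu$ from one of the banks, is robustly identified. Marked positions are identified, so being marked is invariant.

In each round, an adversary replaces the position with any equivalent one. The marker then flips one flag of one object. The *rank* of a position is the least number of rounds in which the marker can force a marked position. The rank is invariant because the adversary moves first. Since the adversary may leave the position alone, every position of finite positive rank has a flip that lowers the rank.

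**Theorem 12 (Rank).** *Every position with $n$ objects has rank $O_r(n^3)$.*

*Proof.* The marker cannot keep track of objects, but it can remember formulas. A replacement preserves all $C_k$ sentences, and a flip preserves those that do not mention the flipped flag. So relations defined from flags that are not being written keep their $C_k$ theory. This theory determines every condition tested in the recursion. It also determines whether properties 1 and 2 both hold, since property 2 makes the flagged structure identified.

*Three operations.* Each of the following takes $O_r(n)$ rounds.

**(A)** Take a definable equivalence relation, some definable sets, and some flags to be written. The marker can give this reduct any attainable property that is closed under isomorphism. An equivalence relation with unary predicates is identified, so the number of flips still needed is invariant, and the marker lowers it in each round. This covers copying a definable set, placing the pointer in one, and writing a map $\mu$ with prescribed sums.

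**(B)** The marker can find the labels of Lemma 7. It records a bit $U_s(A)$ by setting one of two scratch flags on some object of the petal $A$. The conditional expectation of (1), given the recorded bits, is invariant. To see this, note that each term factors over $s$. Each factor is obtained by summing, over the pairs $v,v'$ in a test, a function of the joint law of $\langle v,U_s\rangle$ and $\langle v',U_s\rangle$. That law is determined by the numbers of petals with given entries in $v,v'$ and a given status of the bit, and these numbers are definable. In each round, the marker records one more bit without increasing the expectation.

**(C)** The marker can change $\nu$ as in Lemma 10. It records the variables in scratch flags, as in (B), and copies them at the end. The coefficients of the restricted polynomials are definable sums, so their degrees are definable and (3) is invariant. In each round, the marker fixes one more variable without increasing $\Psi$.

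*Running the recursion.* The marker executes Proposition 11 depth first. At any time there is a stack of open calls. The *derived relations* are those introduced by these calls: their universes, structures, petals, samples, and chosen block sums. A bank is *valid* if:

- its pointer is on one object, which lies in the universe of the innermost call;
- $\mu$ has all the sums chosen by the open calls;
- $\nu$ names the classes of every open call that has chosen samples;
- properties 1 and 2 hold for the completed children of the open calls, and $N$ contains all objects outside these children.

From a valid bank, the derived relations are definable, starting with the outermost call. The sums give the labels, $\nu$ gives the profiles, and the pointer tells which child is open.

At each step, the marker keeps a valid bank intact and builds the next valid bank in the other one. When it finishes, both banks define the derived relations that are still needed. The agreement of the two definitions is a $C_k$ sentence, so it survives replacements, and the banks can exchange roles. The first valid bank has $\mu=0$ and all objects in $N$. The steps are as follows.

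- *Distributing a budget or storing labels.* The marker uses (B) if needed, and then (A). It preserves the sums on the cells of the innermost call and the values of $\mu$ elsewhere. All earlier sums are thereby preserved.

- *Choosing samples.* After writing their labels, and within the same step, the marker applies (C) to each open call with samples, from the innermost outwards. For each call it uses the set $N$ without the samples of the open calls further inside. This set satisfies the hypothesis of Lemma 10. The argument is the one given for property 1, applied outwards along the stack, since completed children have that property and children not yet started lie wholly in $N$. No application disturbs the samples of a call further inside. By property 2, none disturbs a completed child.

- *Entering one of several children.* The union of the children for which properties 1 and 2 do not both hold is definable. The marker moves the pointer into it by (A).

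- *Closing a call.* The marker removes the samples of the call, if any, from $N$. Properties 1 and 2 then hold, by the proof of Proposition 11.

Each call that is not a base case strictly refines the partition of the objects into cells of the current subproblems. So there are $O(n)$ calls and $O(n)$ steps. Each step uses $O(n)$ operations. When the outermost call closes, the position is marked. ∎

## The Value Function

*Proof of Theorem 3.* Let $b$ be the number of flags in the game. A state of $D[b]$ consists of a position, with underlying state $S$ of $D$, and the bit $\mathit{Ready}$.

Call a position *prepared* if it is marked and some optimal action for $S$ leads to a marked position. Take a marked position where $S$ is solvable and not a goal. Let $e$ be the least number of flips that lead from it, through marked positions, to a prepared one. Then $e\leq bn$: one bank is kept intact, while the other receives the marks that Theorem 4 gives for an optimal successor of $S$.

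Let $\omega=bn+2$. Goal states get the value $0$. The other states get
$$V=\begin{cases}
\omega V^*(S) & \text{if ready and prepared,}\\
\omega V^*(S)+1+e & \text{if not ready, marked, and solvable,}\\
B_n+\text{rank} & \text{if not ready and not marked,}\\
\infty & \text{otherwise,}
\end{cases}$$
where $B_n$ exceeds all values of the first two kinds on $n$ objects.

This function is $C_k$-invariant. The goal test, the number of objects, the guard, being marked, and the rank are all invariant. The remaining quantities are used only on marked positions, which are identified.

Consider a non-goal state of finite value where $S$ is solvable. It has a successor of smaller value:

- If it is not marked, some flip lowers the rank.
- If it is marked and not ready, some flip lowers $e$, or else $e=0$ and adding $\mathit{Ready}$ lowers the value.
- If it is ready, an optimal action leads to a value of at most $\omega(V^*(S)-1)+1+bn<\omega V^*(S)$.

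Every greedy transition therefore lowers $V$. Actions of $D$ apply only in ready states. A successor of such a state with value below $\omega V^*(S)$ has a smaller $V^*$, so each action of $D$ that is taken is optimal. In particular, $S$ stays solvable.

By Theorem 12, a marked position is reached within $O_r(n^3)$ steps. From then on, $V$ is a nonnegative integer below $\omega(V^*(S)+1)$, which bounds the number of remaining steps. ∎

## On the Number of Flags

No single number of flags works for all arities.

**Theorem 13 (Lower Bound).** *For every $b\geq0$ there is a STRIPS domain $D$ of arity $3\cdot2^b+1$ such that, for every $\ell$, no $C_\ell$-invariant value function has a greedy policy that solves all solvable instances of $D[b]$.*

*Proof.* For every $\ell$ there is an unsatisfiable system of equations over $\mathbb F_2$, with three variables each, that is $\ell$-locally satisfiable (Atserias and Dawar 2019). This means that there is a nonempty family $\mathcal H$ of partial assignments to at most $\ell$ variables with the following properties. It is closed under restriction, its members violate no equation, and each member with fewer than $\ell$ variables extends within $\mathcal H$ to any further variable.

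Let $q=2^b$. Represent each variable $v$ by an object and a group of $q+1$ further objects with a fixed reference order, which is not part of the state. A list $\bar a$ of $q$ distinct objects of the group has a parity, that of the permutation obtained by appending the missing object. The static atom $\mathit{List}(v,\bar a)$ holds for all such lists. For an equation object $e$, the atom $\mathit{Sat}(e,\bar a_1,\bar a_2,\bar a_3)$ holds when the lists belong to the three variables of $e$ and their parities satisfy it.

An instance has two chains of equations over disjoint variables, both ending at a goal object. There are three action schemas. The first irrevocably picks a chain. The second, available afterwards, selects a list for a variable that has none. The third advances past the current equation if three selected lists satisfy $\mathit{Sat}$. The goal is reachable after a pick exactly when the chosen system is satisfiable.

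In one instance, the left chain holds the unsatisfiable system and the right chain holds its homogeneous version. In the other, the right-hand sides are exchanged. Both instances are solvable, and they have the same objects.

Apply the same actions to both, up to and including the pick. We claim that the states are $C_\ell$-equivalent at every step. In the group of each variable $v$, two objects have the same flags. Let $\tau_v$ exchange them. It preserves the flags and reverses the parity of every list.

In the bijective pebble game (Hella 1996), Duplicator keeps for each chain a member of $\mathcal H$ on the variables whose groups hold pebbles. When a pebble is lifted, Duplicator restricts that member accordingly and chooses, for each $v$, a value $z_v$ that extends it within $\mathcal H$. Duplicator then plays $\tau_v^{z_v}$ on each group and the identity elsewhere. For an equation whose three groups hold pebbles, the parities shift in total by exactly the difference between the two right-hand sides. So $\mathit{Sat}$ is preserved, as are all other atoms, which proves the claim.

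A greedy policy thus allows the same action sequences in both instances, up to and including the pick. Either it never picks, or it can pick the unsatisfiable chain in one of them. ∎

## Conclusions

Without flags, no number of variables is enough for general policies, already at arity four. With $O(r)$ flags and a guard, $10r$ variables are enough for every STRIPS domain of arity $r$, and the policy is memoryless and optimal in its domain actions. Unary predicates can therefore replace an unbounded increase in the order of the network, provided that the policy chooses them.

The result removes indistinguishable states as an obstacle. It does not make planning easy: the value function incorporates $V^*$, and nothing here bounds the depth or width of a network that computes it. The constants are also far from practical. It remains to close the gap between $\log r$ and $r$ flags, to find the least number of variables for each arity, and to learn whether small networks can be trained to use flags.
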